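# Mutual Information Bounds the Privacy Loss of Correlated Gaussian Data under Arbitrary Independent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—An attacker can combine the noisy releases of correlated attributes. We determine how much this can help when the data are jointly Gaussian and the additive noises are independent, with arbitrary distributions. Let δ be the largest probability of estimating every attribute within a given accuracy, and let $\delta_\varnothing$ be its value for independent attributes with the same marginals. For every nonsingular covariance and every accuracy, we prove $\delta\le e^{I}\delta_\varnothing$, where $I$ is the total correlation of the data. The factor $e^I$ is best possible for each covariance. The proof rests on a composition inequality that also covers exact linear couplings. In the fine-accuracy limit, this inequality shows that min-entropy leakage is subadditive over attributes. In that limit we also find the unique independent noise of given variances that minimizes the worst-case leakage over Gaussian correlations. It is neither uniform nor Gaussian. A sharp lower bound on the quantization error of a lattice follows as a by-product.**

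***Index Terms*—Data privacy, correlated data, mutual information, min-entropy leakage, optimal noise.**

## I. Introduction

Personal records are often published after noise has been added to each attribute. The noise is usually calibrated one attribute at a time, although attributes such as weight and blood pressure are dependent. A publisher therefore needs to know how wrong such a calibration can be.

Sun, Zhao, He, Cheng and Quevedo [1] formalized this question through $(\varepsilon,\delta)$-multi-dimensional data privacy (MDDP). Here $\delta$ is the probability that all attributes are estimated within accuracy $\varepsilon$. They proposed that mutual information governs the increase of $\delta$ caused by a probabilistic coupling, with jointly normal attributes as their leading example. Their bound [1, Theorem 4] assumes that conditioning preserves the shape of the noise distribution, and it leaves the conditional distribution unspecified.

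We prove a sharp form of their proposal. For Gaussian data with nonsingular correlation matrix $R$, any independent noises and any accuracy,

$$\delta\le e^{I}\,\delta_\varnothing,\qquad I=-\tfrac12\log\det R. \tag{1}$$

For two attributes, $I$ is their mutual information. At the correlation $0.612$ reported in [1], a bivariate normal coupling thus raises the disclosure probability by at most $26.5\%$, whichever independent noises are used.

There are two obstacles. 1) The quantity $-\log\delta$ is a conditional min-entropy, so Shannon's chain rule does not apply. A release can make the posterior multimodal, and the next release may then be unusually informative. The bound must come from averaging over the outputs. 2) An $\varepsilon$-accurate guess collects posterior mass from a whole box, so the attacker's problem is not a pointwise maximization. We handle the first obstacle with an exact formula in terms of the score of the noise. We handle the second by giving the attacker side information that reduces the task to exact recovery and is worthless against each attribute alone.

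Our contributions are as follows. The first three concern Gaussian data and independent additive noises.

- We prove (1) and show that $e^I$ is optimal for every nonsingular $R$ (Theorem 4).
- As $\varepsilon\to0$, we show that the ratio of posterior to prior disclosure probability is largest for independent attributes. Exact linear couplings are allowed (Theorem 2).
- We find the unique noise of given variances that minimizes the worst case of this limiting ratio (Theorem 3).
- We bound the quantization error of every lattice from below in terms of its dual, with the sharp constant $1/12$ (Theorem 5).

Section II reviews earlier work and Section III sets up the problem. Section IV treats composition and noise design. Section V proves (1). Section VI gives examples, and Section VII concludes.

## II. Related Works

The scalar notion of $(\varepsilon,\delta)$-data privacy is due to He, Cai and Guan [2], and [1] extends it to correlated vectors. The estimator in [1] does not weight candidate values by a prior, and the noise recommended there is uniform. Our attacker uses the prior optimally, which changes the design problem. Uniform noise also minimizes maximal leakage for one scalar release on an interval under an absolute-moment budget [3]. Other approaches use Fisher information [4] or Bayesian differential privacy [5].

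The disclosure probability is a posterior vulnerability in the sense of quantitative information flow [6], [7]. The closest general result we know is due to Kawamoto, Chatzikokolakis and Palamidessi [8, Lemma 3.7]. For discrete channels, it bounds $\delta/\delta_\varnothing$ by the maximum ratio of the joint prior to the product of its marginals. That ratio is unbounded for every correlated Gaussian law. Inequality (1) replaces the maximum of its logarithm by the mean. The same authors show that min-entropy leakage at a fixed prior is not subadditive in general [8, Example 3.14]. Maximal leakage is subadditive [9], but it is infinite for additive noise on Gaussian data.

Šidák's inequality [10] and integer bootstrapping [11] bound related success probabilities from below. A privacy guarantee needs an upper bound.

The functional $W$ used below is a functional form of the Wills functional of convex geometry [12], [13]. Mourtada [14] connected that functional with Gaussian likelihoods. Reducing interval estimation to a test between separated hypotheses goes back to Ziv and Zakai [15]. Our Lemma 5 makes such a reduction lossless by using the monotone likelihood ratio property [16]. To our knowledge, Theorems 1–5 are new.

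## III. Preliminaries and Problem Formulation

The record $x\in\mathbb R^N$ is jointly Gaussian. After shifting and rescaling the attributes, $x_i\sim\mathcal N(0,1)$ and the covariance is a correlation matrix $R$ of rank $n$. Write

$$x_i=a_i\cdot u,\qquad u\sim\mathcal N(0,\mathrm{Id}_n),$$

where the unit vectors $a_1,\dots,a_N$ span $\mathbb R^n$.

*Definition 1 (Couplings):* The data are *probabilistically coupled* if $n=N$. Their total correlation is then $I=\sum_i h(x_i)-h(x)=-\frac12\log\det R$, where $h$ is differential entropy. They are *fully coupled* if $n<N$, in which case they satisfy $N-n$ exact linear equations.

The published vector is $x^+=x+\theta$. The noises $\theta_i$ are independent of each other and of $x$, and have arbitrary laws $\nu_i$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### A. Attack Model

The attacker knows $R$ and the $\nu_i$, observes $x^+$, and may use any measurable estimator $\hat x$. Randomization cannot improve the optimal success probability. Estimating $x$ is equivalent to estimating $\theta$, through $\hat\theta=x^+-\hat x$.

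### B. Privacy Definition

*Definition 2 (Disclosure probability):* For accuracies $\varepsilon_1,\dots,\varepsilon_N\ge0$, let

$$\delta=\sup_{\hat x}\Pr\{|\hat x_i(x^+)-x_i|\le\varepsilon_i\ \text{ for all } i\}.$$

Let $\delta_i$ be the same quantity for $x_i$ when only $x_i^+$ is observed, and put $\delta_\varnothing=\prod_i\delta_i$.

Thus $\delta_\varnothing$ is the value computed by a publisher who assumes that the attributes are independent.

*Definition 3 (Publication gain):* Take all $\varepsilon_i=\varepsilon$, and let $\delta_{\rm prior}=\sup_c\Pr\{\|x-c\|_\infty\le\varepsilon\}$. The publication gain is

$$\Gamma(R)=\limsup_{\varepsilon\downarrow0}\ \delta/\delta_{\rm prior}.$$

Its logarithm is the fine-accuracy min-entropy leakage.

*Lemma 1:* The quantity $\delta_i$ is right-continuous in $\varepsilon_i$, and

$$\delta_i=\int_{\mathbb R}\sup_c\int_{[c-\varepsilon_i,\,c+\varepsilon_i]}\phi(y-t)\,\nu_i(dt)\,dy. \tag{2}$$

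*Proof:* No estimator exceeds the right side. The inner integral is Lipschitz in $y$, uniformly in $c$, so piecewise constant estimators approach it.

For a finite measure $M$, the function $\varepsilon\mapsto\sup_cM([c-\varepsilon,c+\varepsilon])$ is right-continuous. Indeed, intervals of bounded length whose mass is bounded below have bounded centers, and we may pass to a convergent subsequence of centers. Dominated convergence finishes the proof. ∎

### C. Problems of Interest

1) How large can $\delta/\delta_\varnothing$ be for a given correlation?
2) Which correlation maximizes $\Gamma$ for given noises?
3) Which noises of given variances minimize that maximum?

## IV. Data Publication with Arbitrary Gaussian Couplings

In this section $R$ may be singular.

### A. A Composition Inequality

Put $k(t)=e^{-t^2/2}$. For $f:\mathbb R\to[0,\infty]$, define

$$Sf(y)=\sup_t f(t)k(y-t),\qquad W(f)=\int_{\mathbb R} Sf(y)\,dy .$$

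If a nonnegative integrand is not known to be measurable, we take its upper integral.

*Theorem 1 (Composition):* Let $a_1,\dots,a_N\in\mathbb R^n$ be unit vectors, and let $f_i\ge0$ satisfy $W(f_i)<\infty$. Then

$$\int_{\mathbb R^N}\sup_{u\in\mathbb R^n}\Big[e^{-|u|^2/2}\prod_{i=1}^N f_i(y_i-a_i\cdot u)\Big]dy\ \le\ \prod_{i=1}^N W(f_i). \tag{3}$$

The proof uses three lemmas. Let $q_f(t)=t^2/2-\log f(t)$. Its Legendre transform is

$$q_f^*(y)=y^2/2+\log Sf(y).$$

If $W(f)<\infty$, then $f$ is bounded and vanishes at $\pm\infty$, because $f(t)k(1)\le\int_t^{t+1}Sf$. Call $f$ *regular* if $f>0$, $q_f$ is convex, and $W(f)<\infty$. Regular functions are locally Lipschitz.

*Lemma 2:* If $W(f)<\infty$ and $\eta>0$, there is a regular $\bar f\ge f$ with $W(\bar f)\le W(f)+\eta$.

*Proof:* Let $g=\max(f,\eta k/W(k))$, so that $W(g)\le W(f)+\eta$. The function $q_g$ is finite and bounded below. Hence $q_g^{**}$ is finite, convex and at most $q_g$, and it has the same Legendre transform. Take $\bar f(t)=\exp(t^2/2-q_g^{**}(t))$. Then $\bar f\ge g$ and $S\bar f=Sg$. ∎

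Define

$$K(p)=\int_0^pk,\qquad \psi(a)=k(a)+aK(a),\qquad \kappa=K(\infty)=\sqrt{\pi/2}.$$

The function $\psi$ is even, $\psi(0)=1$ and $\psi'=K$. Differentiation in $p$ shows that

$$k(p)+aK(p)\le\psi(a),\quad\text{with equality at }p=a. \tag{4}$$

Letting $p\to\pm\infty$ gives $\psi(a)\ge\kappa|a|$.

*Lemma 3 (Score formula):* Let $g$ be positive and locally Lipschitz, and let it vanish at $\pm\infty$. Then

$$W(g)\le\int_{\mathbb R} g\,\psi(g'/g),$$

with equality if $g$ is regular.

*Proof:* The function $q_g$ is continuous and at least $t^2/2-C$. So $q_g^*$ is finite, convex and superlinear, and the supremum defining it is attained.

Parametrize the monotone curve $\{(y,t):t\in\partial q_g^*(y)\}$ by $s=y+t$ (Minty's parametrization). Then $y(s)$ and $t(s)$ are nondecreasing $1$-Lipschitz maps of $\mathbb R$ onto $\mathbb R$. Put $p(s)=y(s)-t(s)$.

Every maximizer in the definition of $Sg(y)$ lies in $\partial q_g^*(y)$. Hence $Sg(y(s))=g(t(s))k(p(s))$, unless $y(s)$ is one of the countably many kinks of $q_g^*$. On that exceptional set of $s$, we have $y'=0$ almost everywhere. Substituting $y'=t'+p'$ and integrating by parts gives

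$$\int_{y(-T)}^{y(T)}Sg=\int_{-T}^T\big[g(t)k(p)-g'(t)K(p)\big]t'\,ds+\big[g(t)K(p)\big]_{s=-T}^{s=T}.$$

The boundary term tends to $0$ as $T\to\infty$. By (4), the bracket in the integral is at most $g(t)\psi(g'(t)/g(t))$. Changing variables from $s$ to $t$ proves the inequality.

If $q_g$ is convex, then $y(s)\in\partial q_g(t(s))$. Thus $p=-g'(t)/g(t)$ wherever $g'(t)$ exists, and (4) is an equality. ∎

*Lemma 4 (Two releases of one attribute):* If $W(f),W(g)<\infty$, then

$$\iint\sup_{s}\,k(s)f(y-s)g(z-s)\,dy\,dz\le W(f)W(g). \tag{5}$$

*Proof:* We first show that, for all real $a$ and $b$,

$$\psi(a+b)\le\psi(a)\psi(b)+aK(b)+bK(a)-ab. \tag{6}$$

Let $D(a,b)$ be the right side minus the left side. It vanishes on both axes, and

$$\partial_a\partial_bD=\big[K(a)K(b)-(1-k(a))(1-k(b))\big]+k(a)k(b)\big(1-e^{-ab}\big).$$

For $a\ge0$, the function $K(a)-(1-k(a))=\int_0^a(1-s)k(s)\,ds$ first increases from $0$ and then decreases to $\kappa-1>0$. Hence $|K|\ge1-k\ge0$ everywhere. Both terms of $\partial_a\partial_bD$ are therefore nonnegative when $ab\ge0$ and nonpositive when $ab\le0$. It follows that $D(a,b)=\int_0^a\int_0^b\partial_1\partial_2D\ge0$, which is (6).

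By Lemma 2, we may assume that $f$ and $g$ are regular. Lemma 3 and the bound $\psi(a)\ge\kappa|a|$ show that $f'$ and $g'$ are integrable. Both have integral zero.

With $\tau=z-y$, the left side of (5) equals $\int W\big(f\cdot g(\cdot+\tau)\big)d\tau$. By Lemma 3, this is at most

$$\iint f(t)g(s)\,\psi\!\left(\frac{f'(t)}{f(t)}+\frac{g'(s)}{g(s)}\right)dt\,ds.$$

Now apply (6). Its last three terms integrate to zero, because each produces a factor $\int f'$ or $\int g'$. Its first term gives $W(f)W(g)$, by the equality case of Lemma 3. ∎

*Proof of Theorem 1:* By Lemma 2, we may take all $f_i$ regular. The suprema below are then lower semicontinuous. Let $H_m$ be the integrand of (3) formed from the first $m$ functions. Since $H_1=Sf_1$, it suffices to prove $\int H_m\le W(f_m)\int H_{m-1}$.

Let $v=(a_i\cdot a_m)_{i<m}$. For $w\in\mathbb R^{m-1}$, put

$$P(w)=\sup_{u\perp a_m}e^{-|u|^2/2}\prod_{i<m}f_i(w_i-a_i\cdot u).$$

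Splitting off the component of $u$ along $a_m$ gives

$$H_{m-1}(w)=\sup_s k(s)P(w-sv),\qquad H_m(w,z)=\sup_s k(s)P(w-sv)f_m(z-s).$$

If $v=0$, the claim holds with equality. Otherwise write $w=w_0+yv$ with $w_0\perp v$. Apply Lemma 4 to $f(t)=P(w_0+tv)$ and $g=f_m$, noting that (5) is trivial if $W(f)=\infty$. This gives

$$\iint H_m(w_0+yv,z)\,dy\,dz\le W(f_m)\int H_{m-1}(w_0+yv)\,dy.$$

Integration over $w_0$ completes the proof. ∎

*Remark 1:* For log-concave $f$, inequality (5) is easy. The function $s\mapsto k(s)f(y-s)$ then lies below its supremum times a translate of $k$. This fails for multimodal and discrete $f$. Theorem 4 uses the discrete case even when the actual noise is smooth.

### B. Privacy Analysis

For each noise law, define the lower density

$$f_i(t)=\liminf_{\varepsilon\downarrow0}\frac{\nu_i([t-\varepsilon,t+\varepsilon])}{2\varepsilon}.$$

By Lebesgue differentiation, $f_i$ is a density of $\nu_i$ when $\nu_i$ is absolutely continuous. Otherwise $f_i$ is infinite somewhere, and $W(f_i)=\infty$. In either case $W(f_i)\ge1$.

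*Theorem 2:* For Gaussian data with any correlation matrix $R$, singular or not, and any independent noises,

$$\Gamma(R)\le\Gamma(\mathrm{Id})=\prod_{i=1}^N W(f_i).$$

Moreover, suppose that all $W(f_i)$ are finite, and let $B=\{u:|a_i\cdot u|\le\varepsilon_i\text{ for all }i\}$. Then, at every accuracy,

$$\delta\le(2\pi)^{-n/2}\operatorname{vol}(B)\prod_iW(f_i). \tag{7}$$

*Proof:* For a guess $c$, let $B_c=\{u:|a_i\cdot u-c_i|\le\varepsilon_i\text{ for all }i\}$. Since $\frac12(B_c-B_c)\subseteq B$, the Brunn–Minkowski inequality gives $\operatorname{vol}(B_c)\le\operatorname{vol}(B)$. When all $W(f_i)$ are finite, an estimator succeeds with probability

$$(2\pi)^{-n/2}\int\int_{B_{\hat x(y)}}e^{-|u|^2/2}\prod_if_i(y_i-a_i\cdot u)\,du\,dy.$$

Bounding the inner integrand by its supremum and applying (3) proves (7).

As $\varepsilon\to0$, we have $\delta_{\rm prior}\ge\Pr\{u\in B\}=(1+o(1))(2\pi)^{-n/2}\operatorname{vol}(B)$. Hence $\Gamma(R)\le\prod_iW(f_i)$. This is trivially true if some factor is infinite.

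For $R=\mathrm{Id}$, separate estimation gives $\delta\ge\prod_i\delta_i$, while $\delta_{\rm prior}\le(2\varepsilon\phi(0))^N$. Fatou's lemma in (2) gives $\liminf\delta_i/(2\varepsilon\phi(0))\ge W(f_i)$. This proves the equality. ∎

*Remark 2:* The case $N=1$ shows that $W(f_i)$ is the gain of the $i$th release alone. So Theorem 2 says that min-entropy leakage is subadditive over any fixed list of noisy linear statistics of a Gaussian record.

### C. Optimal Noise Design

We now solve, over independent noises,

$$\min_{\nu_1,\dots,\nu_N}\ \max_R\ \Gamma(R)\qquad\text{s.t.}\quad \mathrm E\,\theta_i=0,\quad \mathrm{Var}\,\theta_i=\sigma_i^2>0. \tag{8}$$

*Theorem 3:* For each $\sigma>0$, there are $r,c>0$ and an odd $C^1$ function $p$ on $(-r,r)$ such that

$$(1+p'(t))\,e^{-p(t)^2/2}=c\,(1-t^2/r^2),\qquad \lim_{t\uparrow r}p(t)=\infty, \tag{9}$$

and such that the probability density

$$f_\sigma^\star(t)\ \propto\ \exp\Big(-\int_0^tp\Big)\mathbf 1_{\{|t|<r\}} \tag{10}$$

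has variance $\sigma^2$. It satisfies $W(f^\star_\sigma)=c(1-\sigma^2/r^2)$. The unique solution of (8) gives $\theta_i$ the density $f^\star_{\sigma_i}$.

*Proof:* By Theorem 2, it suffices to minimize $W(f)$ over centered densities of variance $\sigma^2$.

*Step 1: solving (9) for fixed $r$.* Define $J(K(p))=k(p)$, and set $J=0$ outside $(-\kappa,\kappa)$. We have $J'(K(p))=-p$ and $\kappa-|K(p)|\le\kappa k(p)$. So $J$ has modulus of continuity $O(d\sqrt{\log(1/d)})$, which satisfies Osgood's uniqueness criterion. The problem

$$z'=c(1-t^2/r^2)-J(z),\qquad z(0)=0,$$

therefore has a unique solution. This solution is odd and depends continuously on $(c,r)$. By comparison, $z(r)$ is strictly increasing in $c$.

For $c=0$ we have $z(r)<0$, and in general $z(r)\ge2cr/3-r$. So exactly one $c=c(r)>0$ gives $z(r)=\kappa$, and $c(r)$ is continuous.

On $(-r,r)$, we have $z'>0$ wherever $|z|\ge\kappa$. Together with $z(\pm r)=\pm\kappa$, this forces $|z|<\kappa$ on $(-r,r)$. Then $p=K^{-1}(z)$ solves (9). In particular, $y(t)=t+p(t)$ is an increasing $C^1$ diffeomorphism from $(-r,r)$ onto $\mathbb R$.

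Since $y(t)$ has the sign of $t$, we have $\exp(-\int_0^tp)\le e^{t^2/2}$. Thus (10) defines an even density $g_r$. Its variance $\sigma(r)^2$ is continuous in $r$, by dominated convergence.

*Step 2: optimality.* For any density $f$ with second moment $\sigma^2$, equation (9) gives

$$W(f)=\int_{-r}^rSf(y(t))\,y'(t)\,dt\ \ge\ \int_{-r}^rf(t)\,k(p(t))\,y'(t)\,dt\ \ge\ c\,(1-\sigma^2/r^2). \tag{11}$$

The derivative of $s\mapsto\log[g_r(s)k(y(t)-s)]$ is $y(t)-y(s)$, so this function is maximal at $s=t$. Hence $g_r$ gives equality throughout (11), and it is optimal for $\sigma=\sigma(r)$.

*Step 3: uniqueness.* Equality in (11) forces $f=0$ almost everywhere outside $(-r,r)$. It also forces $Sf(y(t))=f(t)k(p(t))$ almost everywhere inside. The latter gives $(q_f^*)'(y(t))=t$ almost everywhere. This determines $Sf$, and hence $f$ almost everywhere, up to a constant factor. Normalization fixes that factor.

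*Step 4: every variance occurs.* Clearly $\sigma(r)\le r$, so $\sigma(r)\to0$ as $r\to0$. A Gaussian density of variance $r$ has $W=\sqrt{1+1/r}$. Inserting it in (11) gives $c(r)(1-1/r)\le\sqrt{1+1/r}$. Hence $W(g_r)\le c(r)\le1+o(1)$ as $r\to\infty$.

On the other hand, for $\lambda>0$, the substitution $y=(1+\lambda)t$ gives

$$W(g_r)\ge(1+\lambda)\int g_r(t)k(\lambda t)\,dt\ge(1+\lambda)\big(1-\lambda^2\sigma(r)^2/2\big).$$

If $\sigma(r)$ stayed bounded along a sequence $r\to\infty$, a small fixed $\lambda$ would give a contradiction. So $\sigma(r)\to\infty$, and continuity finishes the proof. ∎

*Remark 3:* The density $f^\star_\sigma$ has compact support and is not constant on it. By uniqueness, both Gaussian and uniform noise are strictly suboptimal for (8) at every variance.

## V. Probabilistic-coupled Data Publication at Every Accuracy

### A. Reduction to Exact Recovery

Fix $\varepsilon\ge0$. Call a subset of $\mathbb R$ *separated* if its distinct points are more than $2\varepsilon$ apart. For a finitely supported $m\ge0$, put

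$$V(m)=\int\max_t m(t)\phi(y-t)\,dy=W(m)/\sqrt{2\pi}.$$

If $m$ is a probability mass function, $V(m)$ is the best probability of recovering the noise exactly.

*Lemma 5 (Lossless splitting):* Let $\nu$ be a probability mass function with finite support $T\subset\mathbb R$, and let $\delta(\nu)$ be its scalar disclosure probability at accuracy $\varepsilon$. There are functions $\nu_C\ge0$, each supported on a separated set $C\subseteq T$, such that

$$\nu=\sum_C\nu_C,\qquad \sum_CV(\nu_C)\le\delta(\nu).$$

*Proof:* For $m:T\to[0,\infty)$, let $U(m)$ be the minimum of $\sum_CV(m_C)$ over all such splittings of $m$. Singletons are separated, so $U$ is finite. It is also convex and positively homogeneous. A subgradient $w_0$ of $U$ at the interior point $\nu$ therefore satisfies

$$\langle w_0,\nu\rangle=U(\nu),\qquad \langle w_0,m\rangle\le U(m)\quad\text{for all }m\ge0.$$

Fix $\eta\in(0,1)$ and put $w=(1-\eta)\max(w_0,0)$. Apply the last inequality to $m\mathbf 1_{\{w_0>0\}}$ and use the monotonicity of $V$. This gives

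$$\langle w,m\rangle\le(1-\eta)V(m)\quad\text{whenever $m\ge0$ has separated support.} \tag{12}$$

We construct an estimator that succeeds with probability at least $w(t)$ when $\theta=t$.

Go through $T$ in increasing order. Define $l(t)\le r(t)$ in $[-\infty,\infty)$ by

$$l(t)=\max\{r(s):s\in T,\ s<t-2\varepsilon\},\qquad \Phi(r(t)-t)-\Phi(l(t)-t)=w(t),$$

where $\max\emptyset=-\infty$. This is possible as long as $1-\Phi(l(t)-t)>w(t)$.

Suppose that this condition first fails at $t$. Trace back through the maximizers defining $l$ until $l=-\infty$. We obtain a separated chain $t_1<\dots<t_d=t$ with $l(t_1)=-\infty$ and finite numbers $b_j=r(t_j)=l(t_{j+1})$ for $j<d$. These numbers are nondecreasing. Put $b_0=-\infty$ and $b_d=\infty$.

Choose positive weights $m$ on the chain such that

$$m(t_j)\phi(b_j-t_j)=m(t_{j+1})\phi(b_j-t_{j+1}),\qquad 1\le j<d.$$

Each ratio $\phi(y-t_{j+1})/\phi(y-t_j)$ increases in $y$. So $t_j$ maximizes $m(s)\phi(y-s)$ when $b_{j-1}<y<b_j$. Consequently

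$$V(m)=\sum_jm(t_j)\big[\Phi(b_j-t_j)-\Phi(b_{j-1}-t_j)\big]\le\langle w,m\rangle.$$

This contradicts (12), so the construction never fails.

The intervals $(l(t),r(t)]$ of two points more than $2\varepsilon$ apart are disjoint. Hence, for each $y$, the set $\{t:l(t)<y\le r(t)\}$ has diameter at most $2\varepsilon$. When it is nonempty, let $\hat\theta(y)$ be the midpoint of its extreme points. Given $\theta=t$, this estimator succeeds whenever $y\in(l(t),r(t)]$, which has probability $w(t)$. Therefore $\delta(\nu)\ge\langle w,\nu\rangle\ge(1-\eta)U(\nu)$. Let $\eta\to0$. ∎

### B. Privacy Analysis

*Theorem 4 (Mutual information bound):* Let the data be Gaussian with nonsingular correlation matrix $R$. For all independent noises and all accuracies $\varepsilon_i\ge0$,

$$\delta\ \le\ e^{I}\delta_\varnothing=\frac{\delta_1\cdots\delta_N}{\sqrt{\det R}}.$$

For each such $R$, no smaller factor is valid for all noises and accuracies.

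*Proof:* *Step 1: finitely supported noises.* Let $\phi_R$ be the density of $x$. An estimator $\hat\theta$ succeeds with probability

$$\int\sum_{t:\ |t_i-\hat\theta_i(y)|\le\varepsilon_i\ \forall i}\phi_R(y-t)\prod_i\nu_i(t_i)\,dy.$$

Split $\nu_i=\sum_{C}\nu_{i,C}$ by Lemma 5, at accuracy $\varepsilon_i$. A box with side lengths $2\varepsilon_i$ contains at most one point of $C_1\times\dots\times C_N$. Hence

$$\delta\le\sum_{C_1,\dots,C_N}\int\max_t\ \phi_R(y-t)\prod_i\nu_{i,C_i}(t_i)\,dy.$$

Write $y_i-t_i=a_i\cdot u$. Then $\phi_R(y-t)=(2\pi)^{-N/2}e^{I}e^{-|u|^2/2}$. By Theorem 1, each integral is at most $e^I\prod_iV(\nu_{i,C_i})$. Summing and using Lemma 5 gives

$$\delta\le e^I\prod_i\sum_CV(\nu_{i,C})\le e^I\prod_i\delta_i.$$

*Step 2: arbitrary noises.* For $\eta>0$, choose a finite-valued function $\theta_i^\eta$ of $\theta_i$ with $\Pr\{|\theta_i^\eta-\theta_i|>\eta\}\le\eta$. Let $\nu_i^\eta$ be its law. If $\|t-t'\|_\infty\le\eta$, the laws of $x+t$ and $x+t'$ differ by $O(\eta)$ in total variation. Using the same noise estimator in both models therefore gives

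$$\delta(\varepsilon;\nu)\le\delta(\varepsilon+\eta;\nu^\eta)+O(\eta),\qquad \delta_i(\varepsilon_i+\eta;\nu_i^\eta)\le\delta_i(\varepsilon_i+2\eta;\nu_i)+O(\eta).$$

The implied constants depend only on $R$. By Step 1,

$$\delta(\varepsilon;\nu)\le e^I\prod_i\delta_i(\varepsilon_i+2\eta;\nu_i)+O(\eta).$$

Let $\eta\to0$ and apply Lemma 1.

*Step 3: sharpness.* Take $\theta_i\sim\mathcal N(0,\sigma^2)$. The posterior of $x$ is Gaussian with precision matrix $R^{-1}+\sigma^{-2}\mathrm{Id}$. Hence

$$\lim_{\varepsilon\downarrow0}\frac{\delta}{\delta_\varnothing}=\left(\frac{\det(R^{-1}+\sigma^{-2}\mathrm{Id})}{(1+\sigma^{-2})^N}\right)^{1/2}.$$

This tends to $e^I$ as $\sigma\to\infty$. ∎

*Remark 4:* Theorem 4 certifies MDDP from one determinant and the $N$ scalar quantities (2). No $N$-dimensional attack has to be optimized. The same certificate applies to data $x+x'$, where $x'$ is any random vector independent of $(x,\theta)$, since revealing $x'$ can only help the attacker.

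### C. A Consequence for Lattices

Noise spread evenly over a fine grid turns the attack into lattice decoding. Theorem 1 then relates a lattice $L$ to its dual $L^*$, in the manner of a transference theorem [17].

*Theorem 5:* Let $L\subset\mathbb R^N$ be a full-rank lattice, and let $b_1,\dots,b_N\in L^*$ be linearly independent. If $Y$ is uniform on $\mathbb R^N/L$, then

$$\mathrm E\,\mathrm{dist}(Y,L)^2\ \ge\ \frac1{12}\sum_{i=1}^N\frac1{|b_i|^2}.$$

Equality holds if the $b_i$ form an orthogonal basis of $L^*$.

*Proof:* The lattice $\{u:b_i\cdot u\in\mathbb Z\text{ for all }i\}$ contains $L$. Passing to it can only decrease the left side, so we may assume that it equals $L$.

For $s,M>0$, apply (3) with $a_i=b_i/|b_i|$ and with $f_i$ the indicator of $(s/|b_i|)\mathbb Z\cap[-M,M]$. Let $A$ be the matrix with rows $a_i$. On $[-M+C,M-C]^N$, with $C$ independent of $M$, the integrand equals $\exp(-\frac12\mathrm{dist}(A^{-1}y,sL)^2)$. Divide by $(2M)^N$ and let $M\to\infty$ to obtain

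$$\mathrm E\,e^{-s^2\mathrm{dist}(Y,L)^2/2}\le\prod_i\int_{-1/2}^{1/2}e^{-s^2t^2/(2|b_i|^2)}dt.$$

Comparing the terms of order $s^2$ as $s\to0$ gives the inequality. In the orthogonal case, the Voronoi cell is a box with side lengths $1/|b_i|$, which gives equality. ∎

## VI. Examples

*1) Choice of noise.* At variance $\sigma^2$, uniform noise has $W=1+\sqrt{\pi/6}/\sigma$, and Gaussian noise has $W=\sqrt{1+\sigma^{-2}}$. At $\sigma=1$, their worst-case publication gains are about $1.72^N$ and $1.41^N$. The noise of Theorem 3 has a strictly smaller base than either.

*2) Gaussian marginals do not suffice.* Let $N=2$. With probability $1-\eta$, draw $x$ from $\mathcal N(0,\mathrm{Id})$. Otherwise draw it from a standard bivariate normal law with $1-\rho^2=\eta^4$. By convexity of relative entropy, the mutual information is at most $2\eta\log(1/\eta)$, which tends to $0$ with $\eta$. However, the density at the origin is at least $1/(2\pi\eta)$. With standard normal noises, guessing the origin gives $\liminf_{\varepsilon\downarrow0}\delta/\delta_\varnothing\ge1/(2\eta)$. So Theorem 4 fails without joint normality.

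*3) Full coupling with discrete noise.* Let $x_1=x_2$, and let the noises lie in $\eta\mathbb Z$ and $\sqrt2\,\eta\mathbb Z$. Then $x_1^+-x_2^+$ determines both noises, so $\delta=1$ at every accuracy. A bound such as (7) therefore needs its hypothesis $W(f_i)<\infty$.

## VII. Conclusion

For nonsingular Gaussian data and independent additive noise, correlation multiplies the disclosure probability by at most $e^I$, and this factor is sharp. In the fine-accuracy limit, leakage is subadditive even under exact linear couplings, and the minimax noise is given by (9) and (10).

Several questions remain. The reverse bound $\delta\ge\delta_\varnothing$ holds for Gaussian noise, by Šidák's inequality [10] applied to the errors of the attribute-wise posterior means. We have not proved it for arbitrary noise. We also do not know whether Theorem 1 extends to independent blocks of dependent noise. Nonlinear full couplings are not covered here.
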